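# Deciding a Minimal Fragment of Separation Logic on Heaps of Bounded Seam Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which heaps are responsible for the undecidability of $\mathsf{SLN}$. This is the first-order fragment of separation logic with the intuitionistic points-to predicate, 0 and successor, and without separating connectives. We view a heap as a graph whose edges are its pointers and the pairs of consecutive locations. A heap has seam width at most $k$ at scale $r$ if its treewidth drops to at most $k$ after deleting a set whose $r$-neighbourhood has components of at most $k$ elements. The deleted set may be arbitrarily large, so bounded seam width allows unbounded treewidth. We prove that validity on heaps of seam width at most $k$ is decidable, provided that the scale is at least a number computed from the formula. This proviso cannot be dropped. It follows that quadratic growth is the threshold for encoding arithmetic. For every computable nondecreasing subquadratic bound on the sizes of balls, there is an algorithm that either establishes a given formula on all heaps obeying the bound, or finds a counterexample, which need not obey it. No such algorithm exists for the bound $2R^2+2R+1$.

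## 1. Introduction

Low-level programs move through memory in two ways: they follow pointers, and they step to neighbouring addresses. First-order reasoning about the first kind of step is decidable when each cell has one field [2]. Ito and Tatsuta [9] showed that adding the second kind destroys decidability. Their logic $\mathsf{SLN}$ has only the points-to predicate $\hookrightarrow$, the constant 0 and the successor function. It nevertheless represents every $\Pi^0_1$ formula of Peano arithmetic, and its validity problem is $\Pi^0_1$-complete. They asked which further restrictions would restore decidability.

Little syntax is left to remove, so in this paper we keep the whole logic and restrict the heaps. The classical restriction is bounded treewidth. It excludes even a memory pool whose free list visits the chunks in an arbitrary order. We introduce a more liberal measure, *seam width*, which lets us first cut the heap at any number of places, as long as each cut is small and the cuts are at a given distance from each other. This distance is governed by a parameter called the *scale*.

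Our main result is that validity of an $\mathsf{SLN}$ formula on the heaps of seam width at most $k$ is decidable, at every scale that is at least a number computed from the formula (Theorem 5.2). The number of variables and the quantifier prefix are unrestricted.

We use this result to determine how fast heaps must grow in order to encode arithmetic. Suppose that at most $f(R)$ locations lie within $R$ steps of any location, where $f$ is computable and nondecreasing and $\liminf f(R)/R^2=0$. Then no computable translation sends true $\Pi^0_1$ sentences to valid formulas and false ones to formulas refuted by such heaps. Moreover, these heaps all lie in a class on which $\mathsf{SLN}$ is decidable (Theorem 6.2). Both statements fail for $f(R)=2R^2+2R+1$ (Theorem 7.2).

The proof cuts a heap into tiles of finitely many kinds, so that reassembling them does not affect the truth of the formula. The obstacle is the successor function. The line of addresses may cross one cut many times, and a reassembly may close a part of it into a cycle, in which case the result is not a heap. We therefore count the assemblies that have no cycle. The count satisfies a computable linear recurrence with polynomial coefficients, and this bounds the size of the smallest such assembly.

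The results have two limitations. First, the scale depends on the formula, and we show that it has to. Secondly, for a subquadratic bound we do not decide validity on exactly the heaps obeying it, since the counterexample that we find may violate it.

Several undecidability results for memory with arithmetic are known besides [9]. They concern array formulas [1], the Bernays–Schönfinkel–Ramsey fragment [15], and inductive predicates with theory constraints [5]. Our lower bound is a grid encoding of the familiar kind. We include it to control the shape of its heaps.

On the decidable side, monadic second-order logic is decidable on structures of bounded treewidth [4], which underlies the decision procedure of [8] for inductive predicates. With quantification over sets of edges, bounded treewidth is also necessary [17]. Decidability beyond bounded treewidth has been obtained by allowing only two variables, either in the whole formula [3, 10] or in the part that speaks about the relations of unbounded treewidth [11]. We are not aware of an earlier result like Theorem 5.2 or Theorem 6.2, where the logic is full first-order logic.

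Two of our tools have close predecessors. Jeż, Michaliszyn and Witkowski [10] recently decided finite satisfiability of two-variable logic with any number of successor relations. That problem also requires matching local pieces without closing cycles, and we claim no priority for Theorem 3.4. We prove it because we need one relation to pass through the same interface several times. The proof combines the sign cancellation of the matrix-tree theorem with standard arguments on holonomic sequences [13, 19, 20]. Lemma 6.1 adapts the minimal separator argument by which Papasoglu [14] bounded asymptotic dimension in terms of growth.

Section 2 defines the logic and seam width. Section 3 solves the assembly problem, and Section 4 translates first-order sentences into it. Section 5 proves the main theorem. Sections 6 and 7 treat subquadratic and quadratic growth, and Section 8 concludes.

## 2. Separation logic with numbers $\mathsf{SLN}$ and seam width

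In this section, we recall the logic of [9] and define our measures on heaps.

The terms and formulas of $\mathsf{SLN}$ are
$$t ::= x \mid 0 \mid s(t),\qquad A ::= t=t \mid t\hookrightarrow t \mid \neg A \mid A\wedge A \mid A\vee A \mid \exists x A \mid \forall x A .$$
A *heap* is a finite partial function $h$ from $\mathbb N$ to $\mathbb N$. Variables range over $\mathbb N$, and $0$ and $s$ have their usual meanings. For an assignment $\sigma$, we have $\sigma,h\models t_1\hookrightarrow t_2$ iff $h(\sigma(t_1))=\sigma(t_2)$. The connectives and quantifiers are classical.

A formula is *valid on* a class $\mathcal C$ of heaps if it holds for every $\sigma$ and every $h\in\mathcal C$. It is *valid* if it is valid on the class of all heaps. Whether $\sigma,h\models A$ holds is decidable [9, Section 7].

For a set $X$ of vertices of a graph, $\mathrm{Ball}_r(X)$ is the set of vertices at distance at most $r$ from $X$. The *components* of a set of vertices are the connected components of the subgraph that it induces. The treewidth of an infinite graph is the supremum of the treewidths of its finite subgraphs.

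**Definition 2.1 (Heap graph and growth).** The graph $G_h$ has vertex set $\mathbb N$. Its edges are the pairs $\{a,a+1\}$ and the pairs $\{a,h(a)\}$ with $h(a)\ne a$. The heap $h$ has *growth at most $f$* if $|\mathrm{Ball}_R(v)|\le f(R)$ in $G_h$ for all $v$ and $R$.

**Definition 2.2 (Seam width).** Let $r,k\ge1$. A finite set $Y$ of vertices of a graph $G$ is an *$(r,k)$-seam set* if

1. every component of $\mathrm{Ball}_r(Y)$ has at most $k$ vertices, and
2. $G-Y$ has treewidth at most $k$.

The *seam width of $h$ at scale $r$*, written $\mathrm{sw}_r(h)$, is the least $k$ for which $G_h$ has an $(r,k)$-seam set.

Taking $Y=\emptyset$ shows that $\mathrm{sw}_r(h)$ is at most the treewidth of $G_h$. It can be much smaller.

**Example 2.3.** Divide an initial part of the memory into $n$ chunks of length $\ell\ge 2r+2$, and link their first cells into a list in any order. Let $Y$ contain a midpoint of each chunk. The components of $\mathrm{Ball}_r(Y)$ are intervals of $2r+1$ locations, and $G_h-Y$ is a forest. Hence $\mathrm{sw}_r(h)\le 2r+1$.

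These heaps have unbounded treewidth. For $n=m^2$, arrange the chunks in a square so that the address order snakes along the rows, and let the list snake along the columns. Then the $m\times m$ grid is a minor of $G_h$.

## 3. Assemblies without cycles

In this section, we define a combinatorial problem and prove it decidable. We first express the number of its solutions algebraically, and then test whether that number is always zero.

**Definition 3.1 (Tiles and assemblies).** Fix finite sets of *colours* and *channels*. A *tile* has a finite list of *ports*. Each port has a colour, a sign, and one *entry* and one *exit* for each channel. The tile also has a partial map $\theta$ from its entries to its exits. A *tile system* consists of a *root tile* $t_0$ and a finite set $T$ of tiles.

An *assembly of size $n$* is a sequence $t_1,\dots,t_n\in T$ together with a perfect matching of the ports of disjoint copies of $t_0,\dots,t_n$. Matched ports must have the same colour and opposite signs. They may belong to the same copy. Each exit is *joined* to the entry with the same channel at the matched port.

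The *flow* is the partial map that sends an entry $e$ to the entry joined to $\theta(e)$. The assembly is *acyclic* if its flow has no cycle. We write $a_n$ for the number of acyclic assemblies of size $n$.

For tuples $x,y$ of variables of equal length, let $L$ be the linear functional on $\mathbb Q[x,y]$ defined, in multi-index notation, by
$$L(x^\alpha y^\beta)=\begin{cases}\alpha! & \text{if }\alpha=\beta,\\ 0&\text{otherwise.}\end{cases}$$
If $x_c$ records a positive port of colour $c$ and $y_c$ a negative one, then $L$ counts matchings. The next lemma shows that it can also count the acyclic ones.

**Lemma 3.2.** From a tile system one can compute integer polynomials $F,G_0,\dots,G_J$ such that, for all $n$,
$$a_n=\sum_{j\le \min(J,n)}\binom nj\, L(G_jF^{\,n-j}).$$

*Proof.* The cycles of a flow are pairwise disjoint. Let $Z$ range over the unions of these cycles, and let $c(Z)$ be the number of cycles in $Z$. Then $\sum_Z(-1)^{c(Z)}$ is 1 for an acyclic assembly and 0 for any other. So $a_n$ is the sum of $(-1)^{c(Z)}$ over all pairs of an assembly of size $n$ and such a set $Z$.

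*Marking.* A *marked tile* is a tile with a set of marked entries on which $\theta$ is defined and injective. Their images are its marked exits. We refine the colour $c$ of a port to $(c,I,I')$. At a positive port, $I$ is the set of channels of the marked exits and $I'$ is that of the marked entries. At a negative port the two roles are exchanged.

A set of entries is a union of cycles exactly when the flow permutes it. Hence the pairs above correspond bijectively to the assemblies of marked tiles whose matchings respect refined colours. Call a refined colour, and any port of that colour, *odd* or *even* according to the parity of $|I|+|I'|$.

*The sign.* Fix a marked assembly. We list its marked entries and exits in four ways, and write $\operatorname{sgn}(W,W')$ for the sign of the permutation between two lists.

Let $W_1$ be the concatenation of the two-letter words $e\,\theta(e)$, for the marked entries $e$. Let $W_2$ be the concatenation of the two-letter words formed by a marked exit and the entry joined to it. The order of these words does not affect signs. On each cycle, $W_2$ is a rotation by one place of a word of even length. Therefore
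$$\operatorname{sgn}(W_1,W_2)=(-1)^{c(Z)}.$$

For a port $p$, let the block $w_p$ list its marked exits and then its marked entries, in a fixed order of channels. Let $W_1'$ list these blocks tile by tile, in the order of the ports. Let $W_2'$ be the concatenation of the words $w_pw_q$ over all matched pairs $p,q$ with $p$ positive. These words have even length.

The sign $\operatorname{sgn}(W_1,W_1')$ is a product of factors, each determined by one marked tile. The sign $\operatorname{sgn}(W_2,W_2')$ is a product of factors, each determined by the refined colour of one positive port. Thus there is a computable sign $\eta(t)$ for every marked tile $t$ such that
$$(-1)^{c(Z)}=\varepsilon\prod_{i=0}^n\eta(t_i),\qquad\text{where }\varepsilon=\operatorname{sgn}(W_1',W_2').$$
The lists $W_1'$ and $W_2'$ consist of the same blocks, and moving a block of even length is an even permutation. So $\varepsilon$ depends only on the sequence of odd ports and on how they are matched.

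*Cancellation.* Fix the sequence of marked tiles, and suppose that two positive ports have the same odd colour. Exchanging their partners exchanges two blocks of the same odd length, and so reverses $\varepsilon$. The matchings of this sequence therefore contribute 0 in total.

In each remaining marked assembly, every odd colour occurs either nowhere or on exactly one port of each sign. The matching of the odd ports is then forced. Call a marked tile *special* if it has an odd port. At most $J$ of $t_1,\dots,t_n$ are special, where $J$ is twice the number of odd colours. The sign $\varepsilon$ is determined by the marked root and the subsequence of special tiles.

*The polynomials.* Take variables $x_c,y_c$ for the even refined colours $c$. Let $m(t)$ be $\eta(t)$ times the monomial that records the even ports of $t$. Let $F$ be the sum of $m(t)$ over all markings $t$ of tiles in $T$ that are not special. Let $G_j$ be the sum of
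$$\varepsilon\, m(t'_0)\,m(t'_1)\cdots m(t'_j)$$
over all marked roots $t'_0$ and all sequences $t'_1,\dots,t'_j$ of special markings of tiles in $T$ that together satisfy the above condition on odd colours.

There are $\binom nj$ choices of positions for the special tiles, and $L$ counts the matchings of the even ports. This gives the formula. ∎

The next lemma bounds the position of the first nonzero term.

**Lemma 3.3.** From a tile system one can compute $n_0$ such that, if $a_n=0$ for all $n<n_0$, then $a_n=0$ for all $n$.

*Proof.* Write $z_1,\dots,z_d$ for the variables $x,y$ of Lemma 3.2, and $\partial_l$ for $\partial/\partial z_l$. Put $\delta_l=\partial_l-y_c$ if $z_l=x_c$, and $\delta_l=\partial_l-x_c$ if $z_l=y_c$. Checking monomials shows that $L(\delta_lP)=0$ for every polynomial $P$. Since $\delta_l(PQ)=(\partial_lP)Q+P\,\delta_lQ$, we obtain
$$L(P\,\delta^\beta Q)=(-1)^{|\beta|}L\big((\partial^\beta P)\,Q\big),\qquad\text{where }\delta^\beta=\delta_1^{\beta_1}\cdots\delta_d^{\beta_d}. \tag{1}$$

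For a polynomial $u(t)$ in one variable, put
$$\Psi(u)=\sum_{j\le J}G_j\,u^{(j)}(F)/j!\,.$$
Lemma 3.2 says that $a_n=L(\Psi(t^n))$.

Let $D\ge1$ bound the degrees of $F$ and of all $G_j$. If $|\beta|+i+j\le N$, the product and chain rules give
$$\delta^\beta\,\Psi(t^iu^{(j)})=\sum_{e\le N+J}Q_e\,u^{(e)}(F).$$
Here the $Q_e$ are computable polynomials of degree at most $D(N+1)$ that do not depend on $u$.

The vectors $(Q_e)_e$ lie in a space of dimension $O(N^{d+1})$, whereas there are $\binom{N+d+2}{d+2}$ triples $(\beta,i,j)$. For large $N$ these vectors are therefore linearly dependent. By increasing $N$ and solving linear equations, we find rationals $c_{\beta ij}$, not all zero, such that
$$\sum_{\beta,i,j}c_{\beta ij}\,\delta^\beta\,\Psi(t^iu^{(j)})=0\qquad\text{for every }u. \tag{2}$$

Choose $\alpha$ with $|\alpha|$ least such that some $c_{\alpha ij}$ is nonzero. Multiply (2) by $z^\alpha$ and apply $L$. If $\beta\ne\alpha$ and $|\beta|\ge|\alpha|$, then $\partial^\beta z^\alpha=0$. So by (1) only the terms with $\beta=\alpha$ remain, each with the factor $(-1)^{|\alpha|}\alpha!$. Taking $u=t^n$ with $n\ge N$, we get
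$$\sum_{i,j}c_{\alpha ij}\;n(n-1)\cdots(n-j+1)\;a_{n+i-j}=0. \tag{3}$$

Let $b$ be the largest value of $i-j$ with $c_{\alpha ij}\ne0$. The coefficient of $a_{n+b}$ in (3) is a nontrivial combination of distinct falling factorials, and hence a nonzero polynomial in $n$. Compute $n_1\ge N$ larger than all its real roots. For $n\ge n_1$, equation (3) expresses $a_{n+b}$ as a linear combination of earlier terms. Since $b\le N$, we can take $n_0=n_1+N$. ∎

**Theorem 3.4.** It is decidable whether a tile system has an acyclic assembly.

*Proof.* By Lemma 3.3, it suffices to inspect the finitely many assemblies of size less than $n_0$. ∎

## 4. Translation of first-order sentences into tiles

In this section, we reduce satisfiability under a bound on seam width to the problem of Section 3. We first make the sentence local. We then cut a model along a seam set, code the remainder by a tree, and turn the nodes of that tree and the seams into tiles.

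We consider finite structures with unary and binary relations, among them a binary relation $S$ and a unary relation $E$. Graph notions refer to the Gaifman graph, in which distinct elements are adjacent if some relation links them. A seam set $Y$ *of a structure* must also satisfy $\mathrm{Ball}_r(Y)\cap E=\emptyset$. In Section 5, $S$ will be the successor relation on an initial segment of $\mathbb N$, and $E$ will mark its last element.

A formula $\lambda(x)$ is *$\rho$-local* if its quantifiers are restricted to $\mathrm{Ball}_\rho(x)$. Its truth at $v$ then depends only on the substructure induced by $\mathrm{Ball}_\rho(v)$. The next lemma is a variant of the normal form of Schwentick and Barthelmann [16].

**Lemma 4.1.** From a first-order sentence $\varphi$ one can compute $\rho\ge1$ and finitely many $\rho$-local formulas $\lambda(x)$, each with a nonempty list $U_1,\dots,U_m$ of fresh unary symbols, with the following property. A nonempty structure satisfies $\varphi$ iff, for one of these formulas, the $U_j$ can be interpreted as singletons so that $\forall x\,\lambda(x)$ holds.

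*Proof.* Conditions of this form are closed under disjunction and conjunction, and unused symbols $U_j$ may be added. By Gaifman's theorem [7], $\varphi$ is effectively equivalent to a Boolean combination of sentences of the form "there are $q$ elements satisfying $\psi$ at pairwise distance more than $2\ell$", where $\psi$ is $\ell$-local. It suffices to treat such a sentence and its negation.

For the sentence itself, mark the witnesses by $U_1,\dots,U_q$. Require that an element in $U_i$ satisfies $\psi$ and has no element of any other $U_j$ within distance $2\ell$.

For the negation, let $\Gamma$ be the graph on the elements satisfying $\psi$, in which distinct elements are adjacent if their distance is at most $2\ell$. The negation says that $\Gamma$ has no independent set of size $q$. We claim that this holds iff there are $m<q$ vertices $v_1,\dots,v_m$ of $\Gamma$ and numbers with $q_1+\dots+q_m<q$ such that

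- every vertex of $\Gamma$ is within $2q$ steps of some $v_i$ in $\Gamma$, and
- the vertices within $2q$ steps of $v_i$ contain no independent set of size $q_i+1$.

These conditions are clearly sufficient. Conversely, if $\Gamma$ has no independent set of size $q$, then it has fewer than $q$ components, each of diameter less than $2q$. Take one $v_i$ in each, and let $q_i$ be the independence number of its component.

When $U_i$ marks $v_i$, both conditions are local with a computable radius. There are finitely many choices of $m$ and the $q_i$. ∎

Until Proposition 4.8, we fix one such $\lambda$, a scale $r\ge2\rho$ and a bound $k\ge1$. A structure is *admissible* if it satisfies $\forall x\,\lambda(x)$, its relation $S$ is a partial function, and it has an $(r,k)$-seam set. We now describe the two kinds of pieces into which such a structure is cut.

**Definition 4.2 (Patches and bodies).** A *patch* is a connected structure $K$ on a subset of $\{1,\dots,k\}$, with a nonempty subset $Y_K$, that satisfies the following conditions. Here the *depth* of an element is its distance from $Y_K$ in $K$.

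- All depths are at most $r$, the relation $E$ is empty, and $S$ is a partial function.
- The formula $\lambda$ holds in $K$ at every element of depth at most $\rho$.

A *wing* of $K$ is a component of $K-Y_K$.

A *body* is a possibly empty structure $B$ in which some elements carry one label $(K,i)$, where $K$ is a patch and $i\in K-Y_K$. Such an element is given the depth of $i$. We require the following.

1. In every component of the labelled elements, the labels name a single patch and give an isomorphism onto one of its wings.
2. A labelled element that is adjacent to an unlabelled element has depth $r$.
3. The formula $\lambda$ holds in $B$ at every element that is unlabelled or has depth greater than $\rho$.
4. Every element has at most one $S$-successor. For an element labelled $(K,i)$, successors of $i$ in $Y_K$ are counted as well.
5. $B$ has treewidth at most $k$.

Take a body and finitely many disjoint copies of patches, together with a label-respecting bijection between the labelled components of the body and the wings of the copies. The structure obtained by identifying corresponding elements is said to be *sewn* from these data.

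There are finitely many patches, and they can be listed. The next lemma says that the choice of the bijection does not affect admissibility.

**Lemma 4.3.** Up to isomorphism, the sewn structures are exactly the admissible structures.

*Proof.* We use the following observation about any set $Y$ in any structure $M$. If $v$ is within distance $\rho$ of $Y$, then $\mathrm{Ball}_\rho(v)$ lies in one component of $\mathrm{Ball}_r(Y)$, because $r\ge2\rho$. So $\lambda$ has the same value at $v$ in that component as in $M$. Otherwise $\mathrm{Ball}_\rho(v)$ avoids $Y$, and $\lambda$ has the same value at $v$ in $M-Y$ as in $M$.

Let $M$ be admissible with seam set $Y$. Number the elements of each component $K$ of $\mathrm{Ball}_r(Y)$, and put $Y_K=Y\cap K$. A shortest path from an element of $K$ to $Y$ stays in $K$, so its depth is its distance from $Y$ in $M$. By the observation, each $K$ is a patch, and $M-Y$ with the resulting labels is a body. The structure $M$ is sewn from them.

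Conversely, let $M$ be sewn from $B$, and let $Y$ be the union of the sets $Y_K$ of the copies. Then $M-Y=B$. By condition 1, the copies are disjoint induced substructures of $M$ with no edges between them. By condition 2, a path can leave a copy only at an element of depth $r$.

Hence depth equals distance from $Y$, and the components of $\mathrm{Ball}_r(Y)$ are exactly the copies. With condition 5, this shows that $Y$ is an $(r,k)$-seam set. The observation, the definition of a patch and condition 3 give $\forall x\,\lambda(x)$. Finally, $S$ is a partial function by the definition of a patch and condition 4. ∎

Next we code bodies by trees. Expand a body $B$ to $B^+$ as follows. Regard the labels as unary relations. For each labelled component corresponding to a wing $W$ of $K$, add a *wing fact* $R_{K,W}((v_i)_{i\in W})$, where $v_i$ is its element labelled $(K,i)$. Put $w=k(k+1)$.

**Definition 4.4 (Codes).** A *code* is a finite rooted ordered tree in which each node has at most two children. Each node carries

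- a set of *slots* from $\{1,\dots,w\}$, some of which are declared shared with the equally numbered slots of its parent,
- a set of atomic facts about its slots, and
- at most one *arrow* from each slot, pointing to the parent, to a child, to a slot of the same node, or to a wing fact of the same node.

Identifying shared slots yields a structure, each element of which occupies a subtree. The code is *correct* if this structure is $B^+$ for a body $B$, each fact is written at exactly one node, and the arrows of each element $v$ are as follows.

- If $v$ has an $S$-successor $v'$ in $B$, then the *home* of $v$ is the node where $S(v,v')$ is written. The arrow of $v$ there points to the slot of $v'$.
- If $v$ is labelled $(K,i)$ and $i$ has an $S$-successor in $Y_K$, then its home is the node with the wing fact containing $v$. The arrow of $v$ there points to that fact.
- Otherwise its home is the top node of its subtree, and it has no arrow there.
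- At every other node of its subtree, the arrow of $v$ points to the neighbouring node in the direction of its home.

**Lemma 4.5.** Every body has a correct code. One can compute a nondeterministic bottom-up tree automaton, with a single accepting state, that accepts exactly the correct codes.

*Proof.* Take a tree decomposition of $B$ with bags of size at most $k+1$. Add to each bag all the labelled components that it meets. These components are connected and have at most $k$ elements, so we obtain a tree decomposition of $B^+$ with bags of size at most $w$.

Make the tree binary by duplicating bags. Assign slot numbers from the root downwards, and write each fact at one node that contains its arguments. Condition 4 then determines the arrows.

Conditions 1–4 and the description of the wing facts are first-order. Condition 5 is effectively expressible in monadic second-order logic, since treewidth at most $k$ is characterized by a computable finite set of excluded minors [12]. A monadic second-order sentence about the coded structure translates effectively into one about the code [4]. The conditions on facts and arrows are also monadic second-order.

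Thus correctness is defined by a computable monadic second-order sentence over finite labelled trees. Every such sentence is effectively equivalent to a tree automaton [18]. ∎

We can now define the translation. Channel 0 will ensure that the nodes form a tree, and the other channels will follow $S$.

**Definition 4.6 (The tile system).** The channels are $0,\dots,w$. The colours are the states of the automaton, the pairs $(K,W)$ of a patch and one of its wings, and the symbols $U_j$.

The *root tile* has one negative port coloured by the accepting state and one negative port of each colour $U_j$. Its map $\theta$ is empty.

Each transition of the automaton gives a *node tile*. It has the following ports:

- a positive *parent port*, coloured by the resulting state;
- a negative *child port* for each child, coloured by the state of that child;
- a positive port of colour $(K,W)$ for each fact $R_{K,W}$ at the node;
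- a positive port of colour $U_j$ for each fact $U_j$ at the node.

On channel 0, the map $\theta$ leads from each child port to the parent port. At a parent or child port, channel $i\ge1$ stands for slot $i$. At the port of a wing fact, channel $i\in W$ stands for the slot of its argument $v_i$.

For an entry that stands for a slot, we follow the arrows from that slot within the node. If we reach a slot whose arrow points to a neighbouring node or to a wing fact, then $\theta$ gives the exit that stands for that slot at the corresponding port.

Each patch $K$ gives a *patch tile*. It has a negative port of colour $(K,W)$ for each wing $W$, and a positive port of colour $U_j$ for each element of $Y_K\cap U_j$. Suppose that $i\in W$ has its $S$-successor in $Y_K$, and that the ensuing $S$-path first leaves $Y_K$ at an element $i'$ of a wing $W'$. Then $\theta$ sends entry $i$ of the port for $W$ to exit $i'$ of the port for $W'$.

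In all other cases $\theta$ is undefined. We discard the node tiles whose arrows form a cycle within the node, and the patch tiles with an $S$-cycle within $Y_K$.

**Lemma 4.7.** This tile system has an acyclic assembly iff there is an admissible structure in which $S$ is acyclic and every $U_j$ is a singleton.

*Proof.* Every node tile has one parent port. The flow on channel 0 is acyclic exactly when following parent ports always leads to the root tile. In that case the node tiles form one tree with an accepting run, and hence a correct code of a body.

The matching on the colours $(K,W)$ is then a bijection of the kind required for sewing. Each fact is written once, so the ports of colour $U_j$ can be matched exactly when $U_j$ is a singleton in the sewn structure.

By Lemma 4.3, an assembly that is acyclic on channel 0 therefore yields an admissible structure $M$ with singletons $U_j$. By Lemmas 4.3 and 4.5, every such structure arises in this way if the discarded tiles are allowed.

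It remains to compare cycles. Let $X$ consist of all pairs of a node and one of its slots, together with the elements of the sets $Y_K$ in the copies. Define a partial map on $X$ as follows.

- From a slot, follow its arrow. An arrow to a neighbouring node leads to the same slot there. An arrow to a wing fact leads to the $S$-successor in the attached copy.
- From an element of $Y_K$, follow $S$. If the successor lies in a wing, go to its slot at the node carrying the attached wing fact.

Each step either moves towards the home of the current element of $M$, or passes to the $S$-successor of that element. Steps of the first kind reach the home after finitely many moves. So this map has a cycle iff $S$ has a cycle in $M$.

A cycle that crosses no port exists exactly when a discarded tile is used. The cycles that cross a port correspond to the cycles of the flow on the channels $1,\dots,w$. This proves both directions. ∎

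**Proposition 4.8.** From a first-order sentence $\varphi$ over unary and binary relations one can compute $\rho$ such that the following is decidable, given $\varphi$, $r\ge2\rho$ and $k\ge1$. Does $\varphi$ have a finite model that has an $(r,k)$-seam set and in which $S$ is an acyclic partial function?

*Proof.* Fresh unary relations do not change the Gaifman graph. Apply Lemma 4.7 and Theorem 3.4 to each formula $\lambda$ given by Lemma 4.1. ∎

## 5. Decidability of $\mathsf{SLN}$ for bounded seam width

In this section, we pass from heaps to finite structures and prove the main theorem. We then apply it to classes whose seam width is bounded at every scale.

Let $n$ be at least as large as every address and every value of $h$. The structure $M(h,n)$ has universe $\{0,\dots,n\}$, the successor relation $S$, the graph $\hookrightarrow$ of $h$, and $E=\{n\}$. The next lemma removes the infinite unused part of the memory.

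**Lemma 5.1.** From a closed $\mathsf{SLN}$ formula $A$ one can compute a first-order sentence $A^{\mathrm{fin}}$ such that, for all such $h$ and $n$, we have $h\models A$ iff $M(h,n)\models A^{\mathrm{fin}}$. Moreover, $\mathrm{sw}_r(h)\le k$ iff some $M(h,n)$ has an $(r,k)$-seam set.

*Proof.* After eliminating $0$ and $s$, the formula $A$ is a sentence about $(\mathbb N,S,\hookrightarrow)$. This structure is uniformly first-order definable in the disjoint union of $M(h,n)$ and $(\mathbb N,S)$: add an $S$-edge from the element of $E$ to the first element of the second summand.

By the Feferman–Vaught theorem [6], a sentence about a disjoint union is effectively equivalent to a Boolean combination of sentences about the summands. The theory of $(\mathbb N,S)$ is decidable, so we can replace the sentences about it by their truth values. The result is $A^{\mathrm{fin}}$.

A seam set $Y$ of $G_h$ is a seam set of $M(h,n)$ once $n$ also exceeds every element of $\mathrm{Ball}_r(Y)$. Conversely, let $Y$ be a seam set of $M(h,n)$. The graph $G_h$ is obtained by attaching a ray at $n$. This leaves $\mathrm{Ball}_r(Y)$ unchanged because $n\in E$, and it keeps the treewidth bound because $k\ge1$. ∎

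**Theorem 5.2.** From an $\mathsf{SLN}$ formula $A$ one can compute a number $r_A$ such that the following problem is decidable. Given $A$, $r\ge r_A$ and $k\ge1$, is $A$ valid on the class of heaps $h$ with $\mathrm{sw}_r(h)\le k$?

*Proof.* Taking the universal closure, we may assume that $A$ is closed. Let $\varphi$ be the conjunction of $\neg A^{\mathrm{fin}}$ with the following statements:

- $S$ and $\hookrightarrow$ are partial functions, and $S$ is injective;
- exactly one element has no $S$-predecessor;
- $E$ consists of the elements without an $S$-successor.

If $S$ is acyclic in a finite model of $\varphi$, then it is a single path through all elements. So these models are, up to isomorphism, the structures $M(h,n)$ with $h\not\models A$.

Put $r_A=2\rho$, with $\rho$ as in Proposition 4.8. By Lemma 5.1, that proposition decides whether $A$ fails in a heap with $\mathrm{sw}_r(h)\le k$. ∎

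Call a class $\mathcal C$ of heaps *thin* if there is a computable function $\kappa$ such that $\mathrm{sw}_r(h)\le\kappa(r)$ for all $h\in\mathcal C$ and all $r\ge1$. The class itself need not be computable. Part (3) of the next theorem says that the representation theorem of [9] cannot be proved with counterexamples from a thin class, whatever translation is used.

**Theorem 5.3.** Let $\mathcal C$ be a thin class.

1. There is an algorithm that, given an $\mathsf{SLN}$ formula $A$, either correctly reports that $A$ is valid on $\mathcal C$, or returns a heap in which $A$ fails. This heap need not belong to $\mathcal C$.
2. $\mathcal C$ is contained in a class on which validity of $\mathsf{SLN}$ formulas is decidable.
3. No computable translation sends all true $\Pi^0_1$ sentences to valid $\mathsf{SLN}$ formulas and all false ones to formulas that fail in some heap of $\mathcal C$.

*Proof.* (1) Apply Theorem 5.2 with $r=r_A$ and $k=\kappa(r_A)$. If the answer is yes, then $A$ is valid on $\mathcal C$. Otherwise a counterexample exists, and we find one by enumeration and model checking.

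(2) Enumerate the closed formulas as $A_0,A_1,\dots$. We maintain a finite set $\Theta$ of formulas and a finite set $H$ of heaps, both initially empty, so that every formula of $\Theta$ is valid on $\mathcal C\cup H$.

At stage $i$, do nothing if $A_i$ fails in a heap of $H$. Otherwise run (1) on $\bigwedge\Theta\to A_i$. If it reports validity on $\mathcal C$, add $A_i$ to $\Theta$. If it returns a heap, add that heap to $H$. Both steps preserve the invariant.

Let $\mathcal C'$ consist of $\mathcal C$ and all heaps ever added to $H$. Then $A_i$ is valid on $\mathcal C'$ iff it is added to $\Theta$ at stage $i$, which is decidable.

(3) Run (1) on the translation of a $\Pi^0_1$ sentence. If the sentence is true, no heap can be returned. If it is false, validity on $\mathcal C$ cannot be reported. This would decide the truth of $\Pi^0_1$ sentences. ∎

## 6. Heaps of subquadratic growth

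In this section, we show that a bound on the sizes of balls is enough to produce seam sets. The idea, due to Papasoglu [14], is that a smallest separating set cannot contain a long chain unless the spheres around that chain are large.

**Lemma 6.1.** Let $h$ have growth at most $f$, where $f$ is nondecreasing. If $r,R\ge1$ and $f(R)\le R^2/(4r+2)$, then $\mathrm{sw}_r(h)\le f(R+r)$.

*Proof.* Let $G$ be the subgraph of $G_h$ induced by a finite initial segment that contains all addresses and values of $h$. Distances in $G$ agree with those in $G_h$. Choose a smallest set $Y$ of vertices of $G$ such that every component of $G-Y$ lies in a ball of radius $R$.

Fix a vertex $v$ of $G$ and $j\le R$, and let $\Sigma_j$ be the set of vertices of $G$ at distance exactly $j$ from $v$. Consider
$$Y'=\big(Y\setminus\mathrm{Ball}_j(v)\big)\cup\Sigma_j .$$
A component of $G-Y'$ either lies in $\mathrm{Ball}_j(v)$ or avoids it. In the second case it lies in a component of $G-Y$. So $Y'$ also has the required property, and minimality gives
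$$|Y\cap\mathrm{Ball}_j(v)|\le|\Sigma_j|. \tag{4}$$

Put $g=2r+1$. Suppose that a sequence of distinct elements of $Y$ starts at $v$, moves by distance at most $g$ in each step, and leaves $\mathrm{Ball}_R(v)$. For $j\le R$, its first $\lfloor j/g\rfloor+1$ elements lie in $\mathrm{Ball}_j(v)$. By (4),
$$f(R)\ge\sum_{j=0}^R|\Sigma_j|\ge\sum_{j=0}^R\frac{j+1}{g}>\frac{R^2}{4r+2},$$
which is a contradiction.

Any two elements of $Y$ in the same component of $\mathrm{Ball}_r(Y)$ in $G_h$ are linked by a sequence in $Y$ with steps of length at most $g$. So each such component lies in a ball of radius $R+r$, and has at most $f(R+r)$ vertices.

Finally, the components of $G-Y$ have at most $f(R)$ vertices, and $G_h-Y$ differs from $G-Y$ by a ray. Its treewidth is therefore at most $f(R+r)$. ∎

**Theorem 6.2.** Let $f:\mathbb N\to\mathbb N$ be computable and nondecreasing, with $\liminf_{R\to\infty}f(R)/R^2=0$. Then the class of heaps of growth at most $f$ is thin, so all three conclusions of Theorem 5.3 hold for it.

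*Proof.* Given $r$, search for $R\ge1$ with $f(R)\le R^2/(4r+2)$. Put $\kappa(r)=f(R+r)$ and apply Lemma 6.1. ∎

**Example 6.3.** Growth only slightly above linear already allows unbounded treewidth. Fix $\epsilon>0$. Take $m$ pointers whose $2m$ endpoints differ pairwise, as numbers, by at least $\ell\ge m^{1/\epsilon}$.

A ball of radius $R<\ell/2$ has at most $2(2R+1)$ elements. A larger ball has at most $(2m+1)(2R+1)$ elements, and then $m\le(2R)^\epsilon$. So these heaps have growth $O(R^{1+\epsilon})$, uniformly in $m$. The endpoints can be paired arbitrarily, so every finite graph occurs as a minor.

## 7. Undecidability at quadratic growth

In this section, we show that the exponent 2 in Theorem 6.2 is optimal, and that the scale in Theorem 5.2 must depend on the formula. We write $t+m$ for $s^m(t)$ and $m$ for $s^m(0)$.

Let $\mathcal M$ be a deterministic Turing machine that starts on a blank one-way tape in a nonhalting state and never moves off the left end. Its configurations are words over an alphabet in which the scanned symbol also records the state. Let $\iota$ be the symbol initially scanned. Add a separator $\#$ and a second blank symbol $b$, and identify the resulting alphabet with $\{1,\dots,g\}$.

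Let $\tau(\alpha,\beta,\gamma)$ be the next content of a position that holds $\beta$ and has neighbours $\alpha$ and $\gamma$. Here $\#$ never changes, a head that moves onto $\#$ disappears, and $b$ is read as a blank but is never a value of $\tau$. For $n\ge3$, define an infinite sequence by
$$z_0\cdots z_n=\#\,\iota\,b^{\,n-2}\,\#,\qquad z_{j+n+1}=\tau(z_j,z_{j+1},z_{j+2}).$$
It lists the configurations of $\mathcal M$ until the machine halts or its head leaves the available space. In the second case no head appears again. So $\mathcal M$ halts iff, for some $n$, the sequence contains a symbol with a halting state.

**Lemma 7.1.** From $\mathcal M$ and $\ell>g$ one can compute a closed $\mathsf{SLN}$ formula $C$ with the following properties.

1. If $C$ holds in some heap, then $\mathcal M$ halts.
2. If $\mathcal M$ halts, then $C$ holds in a heap $h$ of the following form, for some positive multiple $p$ of $\ell$. Every address $a$ with $h(a)\ne a$ is a multiple of $\ell$ and satisfies $h(a)=a+p$.

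*Proof.* Put $P(x,y)\equiv x\hookrightarrow y\wedge x\ne y$ and $Q_\gamma(x)\equiv x+\gamma\hookrightarrow x+\gamma$. The formula $C$ says that there is $p$ satisfying the following three conditions. The last is required for all $\alpha,\beta,\gamma$ such that $\beta$ has no halting state.
$$P(0,p)\wedge P(2\ell,p+2\ell)\wedge Q_\#(0)\wedge Q_\iota(\ell)\wedge Q_b(2\ell)\wedge Q_\#(p), \tag{5}$$
$$\forall xy\,\big(P(x,y)\wedge Q_b(x)\wedge x+\ell\ne p\ \to\ P(x+\ell,y+\ell)\wedge Q_b(x+\ell)\big), \tag{6}$$
$$\begin{aligned}\forall xy\,\big(&P(x,y)\wedge Q_\alpha(x)\wedge Q_\beta(x+\ell)\wedge Q_\gamma(x+2\ell)\\ &\to\ P(x+\ell,y+\ell)\wedge Q_{\tau(\alpha,\beta,\gamma)}(y+\ell)\big).\end{aligned} \tag{7}$$

For the first property, suppose that $C$ holds. Starting at $2\ell$, condition (6) forces $P(j\ell,j\ell+p)$ and $Q_b(j\ell)$ for $j=2,3,\dots$ until $(j+1)\ell=p$. The heap is finite, so $p=n\ell$ for some $n\ge3$. Hence $Q_{z_i}(i\ell)$ holds for all $i\le n$.

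Assume that no $z_i$ has a halting state. Induction on $j$, using (5) and (7), gives $P(j\ell,(j+n)\ell)$ and $Q_{z_i}(i\ell)$ for all $i\le j+n$. This contradicts the finiteness of the heap. So $\mathcal M$ halts.

For the second property, choose $n$ such that a halting state occurs, and let $z_{m+1}$ be its first occurrence. Then $m\ge n$. Put $p=n\ell$, and let $h$ consist of the cells
$$h(j\ell)=j\ell+p\quad(j\le m),\qquad h(i\ell+z_i)=i\ell+z_i\quad(i\le m+n).$$
Condition (5) holds. The premise $P(x,y)$ forces $x=j\ell$ with $j\le m$. The other premises of (6) then force $2\le j\le n-2$. Those of (7) force $(\alpha,\beta,\gamma)=(z_j,z_{j+1},z_{j+2})$ and $j<m$. In both cases the conclusion holds. ∎

**Theorem 7.2.**

1. All three conclusions of Theorem 5.3 fail for the class of heaps of growth at most $2R^2+2R+1$.
2. For every fixed $r\ge1$, validity of $\mathsf{SLN}$ formulas on the heaps with $\mathrm{sw}_r(h)\le2r+1$ is undecidable.

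*Proof.* (1) In the heap of Lemma 7.1(2), adjacent vertices differ by 1 or by $p$. So $\mathrm{Ball}_R(v)$ is contained in $\{v+i+jp:|i|+|j|\le R\}$, which has at most $2R^2+2R+1$ elements.

Thus $\neg C$ is valid if $\mathcal M$ does not halt, and it fails in a heap of this growth if $\mathcal M$ halts. Either of the first two conclusions would therefore decide the halting problem. Every $\Pi^0_1$ sentence is effectively equivalent to the non-halting of a machine, so the third conclusion fails as well.

(2) Choose $\ell>g$ with $\ell\ge2r+2$. In the heap of Lemma 7.1(2), let $Y$ contain one midpoint between any two consecutive multiples of $\ell$ up to the largest value. As in Example 2.3, the components of $\mathrm{Ball}_r(Y)$ have $2r+1$ elements and $G_h-Y$ is a forest. Hence $\neg C$ is valid on the stated class iff $\mathcal M$ does not halt. ∎

Combining Sections 6 and 7 locates the threshold among polynomial bounds.

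**Corollary 7.3.** For a real number $\alpha\ge1$, the following are equivalent.

1. For every constant $c$, the heaps of growth at most $c(R+1)^\alpha$ are contained in a class on which validity of $\mathsf{SLN}$ formulas is decidable.
2. $\alpha<2$.

*Proof.* If $\alpha<2$, the bound is dominated by a computable nondecreasing subquadratic function, and Theorem 6.2 applies. If $\alpha\ge2$, take $c=2$ and use Theorem 7.2(1). ∎

## 8. Conclusion

We have proved that $\mathsf{SLN}$ is decidable on heaps of bounded seam width, at scales that are large enough for the given formula. For this logic, the result extends decidability from bounded treewidth to heaps that may contain any graph as a minor. It also identifies a geometric requirement behind the representation theorem of Ito and Tatsuta. Counterexamples of quadratic growth suffice to represent $\Pi^0_1$ arithmetic, whereas counterexamples with a computable subquadratic growth bound do not.

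Several questions remain. We do not know whether validity on exactly the heaps of growth at most $c(R+1)^\alpha$ is decidable for rational $c$ and $1<\alpha<2$. We have not determined the complexity of the problem in Theorem 5.2. It would also be interesting to characterize, without reference to growth, all classes of heaps for which the conclusions of Theorem 5.3 hold.
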